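\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ent}{\mathcal{H}}
\newcommand{\uniq}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Short Proofs that Entropy Descent Reduces Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent on entropy concentrates a distribution on fewer states. Ji, N\'ehale-Ezzine and Korablyov expressed this in two theorems: the support shrinks in finite time, and the expected number of distinct states in a sample decreases. We give short, self-contained proofs of both. The first follows by summing the gaps between probabilities, and the second because all probabilities move away from a common threshold. The proofs also expose two exceptions to the original statements. Tied largest masses all survive, and a large step that removes states can temporarily raise expected cardinality.
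\end{abstract}

\section{Introduction}

Entropy varies continuously with a distribution, whereas the number of states in use does not. To justify optimizing the first in place of the second, \citet{ji2021} studied gradient descent on entropy with respect to unnormalized masses, clipped at zero. Their Theorem~2.12 says that the smallest non-zero probability falls by at least a positive amount that grows with time, so that states are removed in finite time. Their Theorem~2.13 says that the descent lowers expected cardinality, the mean number of distinct states in $m>1$ independent draws. We know of no other proofs of these theorems.

The second theorem belongs to the theory of majorization \citep{marshall2011}. Expected cardinality is Schur-concave (\citealp{wong1973}; see also \citealp[Section~7]{hanson2019}), and sharpening a distribution by temperature scaling is monotone in the majorization order (review in \citet{mattei2026}). Deducing a convex inequality from a sign pattern, by subtracting a linear function, is a classical device \citep{karlin1963}. Checking such a pattern only at an endpoint has a precedent in \citet{klenke2010}. We use these two ideas, but assume no result from any of the cited works.

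The original proof of the first theorem expands the change in each probability, bounds it by a product of four factors, and shows that each factor is monotone. We keep its plan of a growing lower bound, together with its observations that mass gaps widen and total mass falls. Our shortcut is that probability gaps must then widen too, and summing them gives a bound that is visibly increasing. The original proof of the second theorem asserts a sign pattern for the changes in probability, and then uses induction on $m$ with two applications of a lemma on weighted sums. We derive the pattern from concavity of the logarithm and finish with one termwise comparison. The appendix only settles how far the second theorem extends to individual clipped steps, and neither proof depends on it.

\section{Discrete variable case}

Let $z\in\mathbb{R}_{\geq0}^s$ be a non-zero vector of masses, and put
\begin{align*}
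S\triangleq\sum_k z_k,\qquad p_k\triangleq\frac{z_k}{S},\qquad \ent\triangleq-\sum_k p_k\log p_k,
\end{align*}
with natural logarithms. For a fixed learning rate $\eta>0$, one step of descent is $\tilde z_k=\max(z_k-\eta\,\partial\ent/\partial z_k,\,0)$. A tilde always marks a quantity after the step. A zero mass has derivative $+\infty$ and stays zero, so indices, minima and maxima below range over the $n$ states with $z_k>0$. We call $z$ \emph{flat} if these $n$ masses are equal, and call the step \emph{unclipped} if they all remain positive.

\begin{corollary}\label{c:step}
\textbf{Form of one step.}
Differentiating $\ent=\log S-S^{-1}\sum_j z_j\log z_j$ gives
\begin{align}
\tilde z_k=\max\Big(z_k+\frac{\eta}{S}\,u_k,\ 0\Big),\qquad
u_k\triangleq\ent+\log p_k=\sum_j p_j\log\frac{z_k}{z_j}. \label{e:step}
\end{align}
So flat vectors are fixed. For any other vector, the largest mass strictly grows and the smallest strictly shrinks. Since $u_k$ increases with $z_k$, the set of states of largest mass never changes.
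\end{corollary}

\begin{corollary}\label{c:gaps}
\textbf{An unclipped step pushes the extreme probabilities outward.}
Jensen's inequality gives $\ent\leq\log n$ and $\sum_k\log p_k\leq-n\log n$. Hence $\sum_k u_k\leq0$, and an unclipped step has $\tilde S\leq S$. For $z_j\geq z_i$ it follows that
\begin{align}
\tilde p_j-\tilde p_i\ \geq\ \frac{\tilde z_j-\tilde z_i}{S}
\ =\ p_j-p_i+\frac{\eta}{S^2}\log\frac{z_j}{z_i}. \label{e:gap}
\end{align}
Sum over $j$ with $z_i=z_{\min}$, or over $i$ with $z_j=z_{\max}$, and keep only the largest logarithm. As $p$ and $\tilde p$ both sum to $1$, we get
\begin{align}
\tilde p_{\min}\leq p_{\min}-\delta,\qquad
\tilde p_{\max}\geq p_{\max}+\delta,\qquad
\delta\triangleq\frac{\eta}{nS^2}\log\frac{z_{\max}}{z_{\min}}. \label{e:delta}
\end{align}
\end{corollary}

\begin{theorem}\label{t:card}
\textbf{The smallest non-zero probability falls by at least a positive, growing amount, and states are removed in finite time.}
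Let $\eta>0$, and let a superscript $t$ mark the value after $t$ steps. Suppose $z^t$ is not flat. Then $\delta^t>0$, and until a state is removed, each step lowers $p_{\min}$ by at least $\delta$ and strictly increases $\delta$. A state is removed within $\lceil p^t_{\min}/\delta^t\rceil$ steps. At a finite time $t^*$ the descent reaches a flat vector, supported exactly on the states of largest initial mass. In particular, $n^{t^*}=1$ if that state is unique.
\end{theorem}

In an unclipped step, $n$ is unchanged, $S$ does not grow, and $z_{\max}/z_{\min}>1$ strictly grows. So $\delta$ is positive and strictly increasing. By \eqref{e:delta}, a run of $\lceil p^t_{\min}/\delta^t\rceil$ unclipped steps would leave $p_{\min}\leq0$, which is impossible. Since at most $s-1$ states can be removed, the descent reaches a flat vector, and Corollary~\ref{c:step} identifies its support.
\hfill$\square$

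\medskip
This is Theorem~2.12 of \citet{ji2021}, with ties accounted for. If their non-uniformity hypothesis means that no iterate with $n^t>1$ is flat, we obtain their conclusion $n^{t^*}=1$. Non-uniformity of the initial vector alone is not enough: the descent from $(1,2,2)$ stops at the distribution $(0,\frac12,\frac12)$.

\subsection{Expected cardinality of a sample}

State $k$ is absent from $m$ independent draws with probability $(1-p_k)^m$, so the expected number of distinct states drawn is
\begin{align*}
\uniq(z,m)\triangleq\sum_k\big(1-(1-p_k)^m\big).
\end{align*}

\begin{theorem}\label{t:exp}
\textbf{Entropy descent lowers expected cardinality.}
Let $\eta>0$ and $m>1$, and suppose $z$ is not flat. Then $\uniq(z',m)<\uniq(z,m)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $z'$ is the final vector of the descent from $z$;
\item[(b)] $z'=\tilde z$ and $\tilde p_{\max}\geq p_{\max}$, which by \eqref{e:delta} includes every unclipped step.
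\end{enumerate}
\end{theorem}

Let $p'$ be the distribution of $z'$. We first find a threshold $\theta\in(0,1)$ such that
\begin{align}
p'_k\leq p_k\ \text{ if }p_k<\theta,\qquad p'_k\geq p_k\ \text{ if }p_k\geq\theta. \label{e:away}
\end{align}
In case (a), $\theta=p_{\max}$ works by Theorem~\ref{t:card}. In case (b), let $\theta$ be the least $p_k$ that does not fall. By \eqref{e:step}, $\tilde p_k\geq p_k$ exactly when the concave function
\begin{align*}
x\longmapsto(S-\tilde S)\,x+\frac{\eta}{S}\,(\ent+\log x)
\end{align*}
is non-negative at $x=p_k$. It is non-negative at $\theta$ and at $p_{\max}$, hence between them, which gives \eqref{e:away}.

The function $f(x)=(1-x)^m+m(1-\theta)^{m-1}x$ strictly decreases on $[0,\theta]$ and strictly increases on $[\theta,1]$. Its linear part has the same sum over $p$ as over $p'$, so
\begin{align*}
\uniq(z,m)-\uniq(z',m)=\sum_k\big(f(p'_k)-f(p_k)\big).
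\end{align*}
By \eqref{e:away}, every term with $p'_k\neq p_k$ is positive. There is such a term, because the largest mass has grown while the smallest has shrunk.
\hfill$\square$

\medskip
Case (a) is Theorem~2.13 of \citet{ji2021} for the whole descent, at every learning rate. Case (b) covers every step to which their argument applies, since the sign pattern they assert includes a rise in the largest probability. It can miss only the clipped steps, of which there are at most $s-1$, and for small learning rates it misses none (Lemma~\ref{l:small}). The claim for every step at every learning rate is false (Lemma~\ref{l:counter}).

\appendix

\section{Lemmas on clipped steps}

\begin{lemma}\label{l:small}
\textbf{If $\eta\,s\log s\leq(z^0_{\max})^2$, no step of the descent lowers the largest probability.}
Hence, for $m>1$, $\uniq(z^t,m)$ strictly decreases at every step until $z^t$ is flat.
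\end{lemma}

Fix a step and put $\alpha=\eta/S^2$. Since $S\geq z_{\max}\geq z^0_{\max}$, we have $\alpha\,n\log n\leq1$. Let state $1$ have the largest mass. We must show that $\tilde S/S\leq\tilde z_1/z_1$. By \eqref{e:step},
\begin{align*}
\frac{\tilde z_k}{z_k}=\max\Big(1+\alpha\frac{u_k}{p_k},\,0\Big),\qquad
\frac{u_k}{p_k}=e^{\ent}\,u_ke^{-u_k}.
\end{align*}
The function $ue^{-u}$ increases for $u\leq1$. So if $u_1\leq1$, state $1$ has the largest growth factor and we are done.

If $u_1>1$, then $\tilde z_1/z_1>1+\alpha$. Also $p_k=e^{u_k-\ent}\geq e^{u_k}/n$, so $p_k/\alpha\geq e^{u_k}\log n$. For every real $u$ we have $u\leq ue^u$ and $-e^u\log n\leq ue^u+1/n$, the latter being $ve^v\geq-1$ at $v=u+\log n$. Since $\sum_k u_ke^{u_k}=e^{\ent}\sum_k p_ku_k=0$,
\begin{align*}
\frac{\tilde S}{S}=1+\alpha\sum_k\max\Big(u_k,-\frac{p_k}{\alpha}\Big)
\leq1+\alpha\sum_k\Big(u_ke^{u_k}+\frac1n\Big)=1+\alpha.
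\end{align*}
The statement about $\uniq$ now follows from Theorem~\ref{t:exp}(b).
\hfill$\square$

\begin{lemma}\label{l:counter}
\textbf{For every $\eta>0$ and integer $m>1$, some clipped step raises expected cardinality.}
\end{lemma}

Let $\varepsilon=1/(8m)$ and $z=(1-2\varepsilon,\ \varepsilon,\ \varepsilon/N,\dots,\varepsilon/N)$, with $N$ copies of $\varepsilon/N$. Then $S=1$, and $1-(1-x)^m\leq mx$ gives $\uniq(z,m)\leq1+2m\varepsilon=5/4$.

As $N\to\infty$, we have $\ent=\varepsilon\log N+O(1)$. By \eqref{e:step}, the first two masses both become $\eta\varepsilon\log N+O(1)$. The others have $u_k=-(1-\varepsilon)\log N+O(1)$ and are clipped to zero for large $N$. The two surviving probabilities therefore tend to $\frac12$, and $\uniq(\tilde z,m)\to2-2^{1-m}\geq3/2$.
\hfill$\square$

\end{document}
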